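\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\HH{\mathcal{H}}
\def\CC{\mathcal{C}}
\def\TT{\mathcal{T}}
\def\Ra{\mathcal{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\mes{\operatorname{mes}}
\def\supp{\operatorname{supp}}
\def\st{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{ex*}{Example}

\newcommand{\step}[1]{\vspace{2mm}\noindent{\bf Step #1:}}
\newcounter{remnr}
\def\rem{\addtocounter{remnr}{1}\vspace{2mm}\noindent{\bf \arabic{remnr}.} }

\begin{document}

\title{Non-Poisson asymptotics for random projections \\
of points near a high-dimensional sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local statistics of a random projection of nearly unit vectors, most pairs
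of which are nearly orthogonal. A mixed Poisson process occurs in the limit if and only if
its mean intensity is at most the Gaussian density $\phi$ at the level considered.
At a non-zero level, every stationary process of intensity $\lambda$ can be made to appear
with probability $1-e^{-\phi/\lambda}$, the limit being empty otherwise. For the lattice
and for the sine process this probability is optimal.
\end{abstract}

\section{Introduction}

Consider points $x_1,\dots,x_n\in\RR^d$, not necessarily distinct, where $n$ and $d$ tend
to infinity along some sequence. Let $U$ be uniform on $S^{d-1}$. Magnifying the projections
by a factor $b$ around a level $a\in\RR$, we obtain the point processes
\[ \xi_{a,b}=\sum_{j=1}^n\delta\Big(\bullet-b\,(\<x_j,\sqrt d\,U\>-a)\Big)~,
   \qquad \xi_a=\xi_{a,n}~. \]
Benjamini, Schramm and Sodin \cite{BSS} showed that $\xi_a$ tends to the Poisson process of
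intensity $\phi(a)=(2\pi)^{-1/2}e^{-a^2/2}$ if the points lie on the sphere and
\begin{equation}\label{eq:bss}
 \sum_{i<j,\ |\<x_i,x_j\>|\ge\eps}\min\big((1-|\<x_i,x_j\>|)^{-1/2},\,n\big)=o(n^2)
 \quad\text{for all }\eps>0~.
\end{equation}
They asked which limits are possible when (\ref{eq:bss}) fails. We study this question
under the assumptions
\begin{equation}\label{eq:df}
 \max_j\big||x_j|-1\big|\to0~,\qquad n^{-2}\sum_{i,j}\<x_i,x_j\>^2\to0~,
\end{equation}
which still force the global distribution of the projections to be Gaussian \cite{DF}.
A point process is a {\em local limit at $a$} if it is the limit in
distribution\footnote{for the vague topology. Since $\EE\,\xi_a(I)\le C\mes I$, this implies
convergence of $\xi_a(I)$ for every bounded Borel set $I$, as in \cite{BSS}.}
of $\xi_a$ for some points satisfying (\ref{eq:df}).

A {\em mixed Poisson process} is a homogeneous Poisson process with a random intensity
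$\Lambda\ge0$.

\begin{thm}\label{t:mixed}
A mixed Poisson process is a local limit at $a$ if and only if $\EE\Lambda\le\phi(a)$.
In this case, given any $\rho_n\to0$, the points can be chosen so that
$|x_i\pm x_j|\ge\rho_n$ for $i\ne j$. If $a=0$, they can in addition be chosen on the sphere.
\end{thm}

Unit vectors that satisfy (\ref{eq:df}) and $|x_i\pm x_j|\ge\rho$, with $\rho>0$ fixed,
also satisfy (\ref{eq:bss}). Thus at $a=0$ an arbitrarily slow loss of separation already
destroys all the information on $\Lambda$, except for the bound given by Fatou's lemma.

Next we turn to processes that are far from Poisson. For a point process $\eta$, let
$\eta_p$ be equal to $\eta$ with probability $p$, and empty otherwise.

\begin{thm}\label{t:any}
Let $a\ne0$, and let $\eta$ be any stationary point process on $\RR$ with intensity
$0<\lambda<\infty$. If $p\le1-e^{-\phi(a)/\lambda}$, then $\eta_p$ is a local limit at $a$.
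\end{thm}

The restriction on $p$ is not an artefact of the construction. Call a point process $\xi$
{\em repulsive} if $\PP\{\xi([0,\delta])\ge2\}=o(\delta^2)$ as $\delta\to0$.

\begin{thm}\label{t:bound}
Let $a\in\RR$, and let $\xi$ be a repulsive local limit at $a$. Then, for every $\lambda>0$,
\[ \PP\Big\{\liminf_{L\to\infty}\frac{\xi([-L,L])}{2L}<\lambda\Big\}
   \ge e^{-\phi(a)/\lambda}~. \]
\end{thm}

\begin{ex*}
Let $\eta$ be a randomly shifted lattice, or the sine process of random matrix theory,
scaled to have intensity $\phi(a)$. For $a\ne0$, the process $\eta_p$ is a local limit at
$a$ if and only if $p\le1-1/e$. The process $\eta$ itself is not a local limit, at any level
and for any scaling.
\end{ex*}

The obstruction disappears as soon as the magnification is of smaller order than $n$.
In this regime the points can be taken exactly on the sphere, at every level.

\begin{thm}\label{t:sphere}
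Let $a\in\RR$, $b_n\to\infty$ and $b_n=o(n)$. Let $\eta$ be a stationary point process whose
law is invariant under reflection. Then there are points on $S^{d-1}$ that satisfy
(\ref{eq:df}) and for which $\xi_{a,b_n}$ converges to $\eta$.
\end{thm}

\section{Proof of Theorem \ref{t:mixed}}

In all our constructions several parameters are sent to their limits one after another, and
then a diagonal sequence is extracted. As $d\to\infty$, the first $m$ coordinates of
$\sqrt d\,U$ tend to a standard Gaussian vector $g\in\RR^m$. It is therefore enough to
construct points in $\RR^m$ and to project them onto $g$.

Fix $m\ge2$. Let $\HH$ be the space of affine hyperplanes $H=\{\<x,u\>=t\}$, $|u|=1$, in
$\RR^m$. Let $P$ be any probability measure on $\HH$ under which the normal $\pm u$ has an
absolutely continuous law. Let $\CC$ be the set of non-negative continuous functions with
compact support, and put $\Ra f(H)=\int_Hf$. By $f_k\to f$ we mean that the corresponding
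measures converge weakly, and that every neighbourhood of $\supp f$ eventually contains
$\supp f_k$.

For non-negative random variables $Y_k$ on $(\HH,P)$, write $Y_k\st\kappa$ if
\[ e^{-zY_k(H)}\to e^{-\kappa(H,z)}\quad\text{weakly in $L^2(P)$, for every $z>0$.} \]
All the functions $\kappa$ below are continuous and non-decreasing in $z\ge0$, and vanish at
$z=0$. Hence it suffices to check rational $z$, and $z$ may then be replaced with any Borel
function $z(H)\ge0$ (squeeze it between functions with rational values). This is stable
convergence: for any random variable $V$, the pair $(V,Y_k)$ tends in law to $(V,Y)$, where
$\EE(e^{-zY}|H)=e^{-\kappa(H,z)}$. If $\kappa=zY(H)$, then $Y_k\to Y$ in probability, as one
sees by taking $z=1,2$.

The main lemma says that a small perturbation of $f$ can make $\Ra f(H)$ evolve as Feller's
branching diffusion, for a time that depends on $H$ in any prescribed way.

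\begin{lemma}\label{l:main}
For every $f\in\CC$ and every Borel function $T:\HH\to[0,\infty]$, there exist $f_k\to f$ in
$\CC$ such that
\[ \Ra f_k\st\frac{z}{1+T(H)z}\,\Ra f(H)~. \]
\end{lemma}

The perturbations are built from Poisson clouds. Let $\Pi_r$ be the Poisson process in
$\RR^m$ with intensity $f/r$.

\begin{lemma}\label{l:cloud}
Let $\chi_r(y,H)\ge0$ be Borel functions that vanish when $y\in\supp f$ is at distance more
than $Cr$ from $H$. Suppose that $r^{-1}\int(1-e^{-\chi_r(y,H)})f(y)\,dy\to\kappa(H)$ for
every $H$, as $r\to0$. Then, in probability,
\[ X_r=\exp\Big(-\sum_{y\in\Pi_r}\chi_r(y,\cdot)\Big)\to e^{-\kappa}
   \ \text{ weakly in }L^2(P)~,\qquad r\sum_{y\in\Pi_r}\delta_y\to f~. \]
\end{lemma}

\begin{proof}
By Campbell's formula, $\EE X_r(H)\to e^{-\kappa(H)}$ and
\[ \log\frac{\EE X_r(H)X_r(H')}{\EE X_r(H)\,\EE X_r(H')}
   =\frac1r\int(1-e^{-\chi_r(y,H)})(1-e^{-\chi_r(y,H')})f(y)\,dy~. \]
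For $P\otimes P$-almost every pair the hyperplanes are not parallel, and then the
right-hand side is $O(r)$. Thus the variance of $\int VX_r\,dP$ tends to zero for every
bounded $V$. The second assertion is the law of large numbers.
\end{proof}

In particular, both limits hold along a deterministic sequence of realisations,
simultaneously for countably many choices of $\chi_r$.

\begin{proof}[Proof of Lemma \ref{l:main}]
Call $\psi(H,z)$ {\em realisable} if every $f\in\CC$ admits $f_k\to f$ with
$\Ra f_k\st\psi\,\Ra f$. This property passes to limits in probability (for each $z$).
It also passes to compositions $\psi_1(H,\psi_2(H,z))$. Indeed, approximate $f$ by $f_k$
using $\psi_1$, and $f_k$ by $f_{kl}$ using $\psi_2$; then, weakly,
\[ e^{-z\Ra f_{kl}}\underset{l\to\infty}{\longrightarrow}e^{-\psi_2(H,z)\Ra f_k}
   \underset{k\to\infty}{\longrightarrow}e^{-\psi_1(H,\psi_2(H,z))\Ra f}~. \]
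Call $T$ {\em admissible} if $z/(1+Tz)$ is realisable. By the above, sums and limits in
probability of admissible functions are admissible.

\step1 {\em For $v\ne0$, the function $1/|\<v,u\>|$ is admissible.}
Let $\nu\in\CC$ be a probability density, and let $\nu_u$ be the density of its projection
onto $u$. Put
\[ f_r(x)=\sum_{y\in\Pi_r}r^{1-m}\nu\Big(\frac{x-y}r\Big)~,\quad\text{so that}\quad
   \Ra f_r(H)=\sum_{y\in\Pi_r}\nu_u\Big(\frac{t-\<y,u\>}r\Big)~. \]
Lemma \ref{l:cloud} shows that $\int(1-e^{-z\nu_u(s)})\,ds$ is realisable. Let $\nu$ run
through mollifications of the uniform measure on the segment $[0,v]$. If
$\sigma=|\<v,u\>|\ne0$, then $\nu_u$ tends in $L^1$ to the uniform density on an interval of
length $\sigma$. Hence $\sigma(1-e^{-z/\sigma})$ is realisable.

Replacing $v$ with $kv/2$, we get a realisable function $\psi_k\le z$ with
\[ 1/\psi_k=1/z+1/(k\sigma)+O(k^{-2})~, \]
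uniformly in bounded $z$ for fixed $u$. The $k$-fold composition of $\psi_k$ tends to
$z/(1+z/\sigma)$.

\step2 Let $\TT$ be the closure, for convergence in measure on $S^{m-1}$, of the finite sums
$\sum_i1/|\<v_i,u\>|$. The value $\infty$ is allowed. This is a convex cone of functions that
are admissible for every $P$. We claim that
\begin{equation}\label{eq:wedge}
 \frac{h(\theta)}{|\<w,u\>|}\in\TT~,\qquad\text{where }\ \theta=-\frac{\<v,u\>}{\<w,u\>}~,
\end{equation}
whenever $v,w$ are linearly independent and $h\ge0$ is continuous with compact support.
Indeed,
\[ \frac1{2\log(1/\delta)}\sum_{k\in\mathbb Z}\frac{\delta\,h(k\delta)}{|\<v+k\delta w,u\>|}
  =\frac1{|\<w,u\>|}\cdot\frac1{2\log(1/\delta)}
   \sum_{k\in\mathbb Z}\frac{h(k\delta)}{|k-\theta/\delta|}~. \]
As $\delta\to0$, the contribution of the two integers nearest to $\theta/\delta$ tends to
zero in measure. By the asymptotics of the harmonic series, the rest tends to
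$h(\theta)/|\<w,u\>|$.

Let us draw two consequences. First, for $f\in\CC$ and $|w|=1$,
\[ \Ra f(u^\perp)=\int_{w^\perp}\frac{f(v+\theta w)}{|\<w,u\>|}\,dv~. \]
The Riemann sums of this integral, taken over $v\ne0$, belong to $\TT$. Hence so does
$u\mapsto\Ra f(u^\perp)$. Second, let
$B=\{u\,|\,u_i/u_m\in I_i\text{ for all }i<m\}$ be a {\em box}, where the $I_i$ are closed
intervals. Take $v=-e_i$ and $w=e_m$ in (\ref{eq:wedge}), let $h$ increase to
$\infty\cdot\1_{I_i^c}$, and sum over $i$. This gives $\infty\cdot\1_{B^c}\in\TT$.

\step3 {\em Every even Borel function $T(u)\ge0$ belongs to $\TT$.}
We use the admissibility of $\infty\cdot\1_{B^c}$ for the uniform measure on the hyperplanes
through the origin. Start from a radial $f$ with $\Ra f(u^\perp)=1$. We obtain $f_k\in\CC$
such that $\Ra f_k(u^\perp)\to\1_B(u)$ in measure. By Step 2, $\1_B\in\TT$. Finally, positive
combinations of indicators of boxes are dense, for convergence in measure, among the even
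non-negative functions.

\step4 Let $T$ be bounded and continuous on $\HH$. Split $f$ into finitely many
$f^{(i)}\in\CC$, with $f^{(i)}$ supported within distance $\delta$ of a point $y_i$. By Step 3,
$T_i(u)=T(y_i+u^\perp)$ is admissible. Perturb $f^{(i)}$ according to $T_i$, and pass to the
limit for one $i$ at a time. This yields $f_k\to f$ with
\[ \Ra f_k\st\sum_i\frac z{1+T_i(u)z}\,\Ra f^{(i)}(H)~. \]
Only the $y_i$ within distance $\delta$ of $H$ contribute, so the sum tends to
$z\Ra f/(1+Tz)$ as $\delta\to0$. Thus $T$ is admissible. Every Borel function with values in
$[0,\infty]$ is a limit in probability of such functions.
\end{proof}

Since $T$ is arbitrary, it can depend on the current value of the Radon transform. We can
therefore stop the diffusion, and imitate Skorokhod's embedding \cite{S}.

\begin{lemma}\label{l:sk}
Let $f\in\CC$ satisfy $\Ra f>0$ $P$-almost surely, and let $\Lambda\ge0$, $\EE\Lambda\le1$.
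Then there exist $f_k\to f$ in $\CC$ such that $\Ra f_k/\Ra f\to\Lambda$ in law.
\end{lemma}

\begin{proof}
By approximation (shrink $\Lambda$ slightly, discretise, and add a small atom far away), we
may assume that $\Lambda$ has mean one and takes finitely many values, all in
$(0,\infty)\setminus\{1\}$. Such a law is a finite mixture of laws with mean one on pairs
$\{\alpha,\beta\}$, $0<\alpha<1<\beta$. As $P$ has no atoms, the random pair
$(\alpha,\beta)$ can be defined on $(\HH,P)$.

Let $F$ be Feller's diffusion $dF=\sqrt{2F}\,dB$, $F_0=1$, independent of $(\alpha,\beta)$.
It is a continuous martingale that is eventually absorbed at $0$, and
\[ \EE(e^{-zF_{s+\tau}}|F_s)=\exp\big(-F_s\,z/(1+\tau z)\big)~. \]
The law of $F_s$, $s>0$, has no atoms other than $0$. Fix $\tau>0$. Let $F^{(j)}$ be the chain
$F_{j\tau}$, stopped at its first exit from $(\alpha,\beta)$.

We claim that for each $j$ there exist $f_k\to f$ with
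$(\alpha,\beta,\Ra f_k/\Ra f)\to(\alpha,\beta,F^{(j)})$ in law. For $j=0$, take $f_k=f$.
For the induction step, apply Lemma \ref{l:main} to $f_k$, with
\[ T=\tau\,\Ra f\cdot\1\{\alpha<\Ra f_k/\Ra f<\beta\}~, \]
and replace $z$ with $z/\Ra f$. In the limit, the new triple has the law obtained from
$(\alpha,\beta,\Ra f_k/\Ra f)$ by one step of the chain. The transition kernel is weakly
continuous except at the points $\alpha,\beta$, which $F^{(j)}$ almost surely avoids.
Letting $k\to\infty$ proves the claim for $j+1$.

Now let $j\to\infty$, and then $\tau\to0$. The diffusion leaves $[\alpha,\beta]$ immediately
after it first hits an endpoint. Hence $F^{(j)}$ tends to the value at this hitting time,
which has the law of $\Lambda$.
\end{proof}

We can now prove the theorem. The density of $\<x_j,\sqrt d\,U\>$ tends to $\phi$ locally
uniformly, and uniformly in $j$. Hence $\EE\,\xi_a((0,1))\to\phi(a)$, and Fatou's lemma shows
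that the condition $\EE\Lambda\le\phi(a)$ is necessary.

For the converse, let $f_m\in\CC$ be a radial probability density on $\RR^m$, supported in
$\{||x|-1|\le1/m\}$. Let $H=\{\<x,g\>=a\}$. The image of a density $f$ under
$x\mapsto\<x,g\>$ has density $\Ra f(H)/|g|$ at the point $a$. Since $|g|/\sqrt m\to1$,
\begin{equation}\label{eq:start}
 \Ra f_m(H)/|g|\to\phi(a)\quad\text{in probability, as }m\to\infty~.
\end{equation}
Apply Lemma \ref{l:sk} to $f_m$ and $\Lambda/\phi(a)$, with $P$ the law of $H$ conditioned on
$\Ra f_m(H)>0$. After normalising, we obtain probability densities $\tilde f_m\in\CC$,
supported in $\{||x|-1|\le2/m\}$, such that
\[ \iint\<x,y\>^2\tilde f_m(x)\tilde f_m(y)\,dx\,dy\to0~,\qquad
   \Ra\tilde f_m(H)/|g|\to\Lambda\ \text{ in law}~. \]

Take $y_1,y_2,\ldots\in\supp\tilde f_m$ whose empirical measures tend to $\tilde f_m$, and put
\[ x_j=y_j+s\,e_{m+j}\in\RR^{m+n}~. \]
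Given the first $m$ Gaussian coordinates $g$, the projections of the $x_j$ are independent.
Denote by $\phi_s$ the density of $N(0,s^2)$. As $n\to\infty$, the magnified projections
converge, conditionally on $g$, to the Poisson process of intensity
$\int\phi_s(a-\<y,g\>)\tilde f_m(y)\,dy$. This intensity tends to $\Ra\tilde f_m(H)/|g|$ as
$s\to0$. Letting $m\to\infty$ last, we get (\ref{eq:df}) and the required limit.

If $a=0$, replace $x_j$ with $x_j/|x_j|$. This multiplies the points of $\xi_0$ by factors that
tend to $1$ uniformly, and does not affect the limit. In either case $|x_i\pm x_j|\ge s/2$,
and $n$ can be taken so large that $\rho_n\le s/2$. \qed

\section{Proof of Theorem \ref{t:any}}

We shall arrange short segments so that a typical hyperplane meets at most one of them, and
then write a sample of $\eta$ on each segment.

Let $v(y)$ be either a constant non-zero vector, or the radial field $y/a$. In both cases
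$\sigma(H)=|\<v(y),u\>|$ does not depend on the choice of $y\in H$.

\begin{lemma}\label{l:cover}
For $1\le i\le K$, let $f_i\in\CC$, let $v_i$ be a field as above, and let $A_i\subset\HH$ be
a Borel set. Put $\kappa_i=\sigma_i\1_{A_i}\Ra f_i$. There is a sequence of choices of
$r_i\to0$ and of finite sets $\Pi_i$, with $r_i\sum_{y\in\Pi_i}\delta_y\to f_i$, for which the
following holds.

Let $N_i(H)$ be the number of segments $y+[0,r_i]\,v_i(y)$, $y\in\Pi_i$, that meet $H$.
Then $(N_1,\dots,N_K)$ converges in law, jointly with any fixed random variable on $(\HH,P)$.
Given $H$, the limit is obtained from independent variables $\mathrm{Pois}(\kappa_i)$ by
replacing all the terms after the first non-zero one with zeros.
\end{lemma}

\begin{proof}
Let $K=1$. If $A_1=\HH$, apply Lemma \ref{l:cloud}, with $\chi_r$ equal to $z$ times the
indicator that the segment meets $H$. This gives $N_1\st(1-e^{-z})\sigma_1\Ra f_1$. For a
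general $A_1$, first apply Lemma \ref{l:main} with $T=\infty\cdot\1_{A_1^c}$. It replaces $f_1$
with a nearby function whose Radon transform is close in probability to $\1_{A_1}\Ra f_1$.

Now use induction. Having chosen the first $K-1$ families, remove from $A_K$ the hyperplanes
that meet any of their segments, and apply the case $K=1$.
\end{proof}

Since $\PP\{\mathrm{Pois}(\kappa)\ge2\}\le\kappa\,\PP\{\mathrm{Pois}(\kappa)\ge1\}$, the limit
satisfies
\begin{equation}\label{eq:cover}
 \PP\Big\{\sum N_i=0\,\Big|\,H\Big\}=e^{-\sum\kappa_i}~,\qquad
 \PP\Big\{\sum N_i\ge2\,\Big|\,H\Big\}\le\max_i\kappa_i~.
\end{equation}

For a periodic configuration $\omega$ on $\RR$ (with multiplicities), let $\tilde\omega$ be its
uniform random shift. Every stationary $\eta$ is a limit of such processes. To see this,
concatenate $k$ independent copies of $\eta|_{[0,L)}$, repeat the result periodically, and let
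$k\to\infty$ and then $L\to\infty$. By the law of large numbers, typical realisations work.
If $\eta$ has finite intensity $\lambda$, their densities tend to $\lambda$.

\begin{lemma}\label{l:load}
Let $\gamma_i:[0,r_i]\to\RR^m\setminus\{0\}$ be finitely many smooth arcs. Consider the points
$x=\gamma_i(t/b)$, $t\in\omega\cap[0,br_i]$, and the point process formed by the numbers
$b(\<x,g\>-a)$. Let $b\to\infty$.

On the event that the equation $\<\gamma_i(t),g\>=a$ has no solutions $(i,t)$, the process
tends to the empty one. On the event that it has a single solution $(i,t_*)$, with
$0<t_*<r_i$ and $\sigma=\<\gamma_i'(t_*),g\>\ne0$, the process tends in law to the dilate
$\sigma\tilde\omega$, where the shift is independent of $g$.
\end{lemma}

\begin{proof}
The first assertion is clear. On the second event, the points in a bounded window are
$\sigma(t-bt_*)+o(1)$, $t\in\omega$. Locally $t_*$ is a smooth function of $g$, with gradient
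$-\gamma_i(t_*)/\sigma\ne0$, so its law is absolutely continuous. By the Riemann--Lebesgue
lemma, $bt_*$ modulo the period is asymptotically uniform and independent of $g$.
\end{proof}

To prove the theorem, we may now assume that $\eta=\tilde\omega$, where $\omega$ has density
$\lambda$. Let $f_m$ and $H$ be as in (\ref{eq:start}), and let $P$ be the law of $H$. Choose
$A\subset\HH$ with $P(A)=p/(1-e^{-\phi(a)/\lambda})$. Apply Lemma \ref{l:cover} to $K$ copies
of the function $f_m/(K\lambda)$, the field $y/a$ and the set $A$. Here $\sigma(H)=1/|g|$,
so by (\ref{eq:start})
\[ \kappa_i=\1_A\,\frac{\phi(a)+o(1)}{K\lambda}~, \]
where $o(1)\to0$ in probability as $m\to\infty$. For large $K$ and $m$, (\ref{eq:cover}) shows
that $H$ meets exactly one segment with probability close to $p$, and no segment with
probability close to $1-p$.

Apply Lemma \ref{l:load} to the arcs $\gamma(t)=(1+t/a)y$, where $0\le t\le r_i$ and
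$y\in\Pi_i$. The slope at a crossing is $(1+t_*/a)^{-1}=1+O(r_i)$, so the limit process is
close to $\eta_p$. The number $n$ of points satisfies
\[ n/b\to\lambda\sum_ir_i\,\#\Pi_i\qquad(b\to\infty)~, \]
and the right-hand side is as close to $1$ as we wish. Hence the magnification $b$ can be
replaced with $n$. Finally, the points lie near $\supp f_m$ and their empirical measure is
close to $f_m$, which gives (\ref{eq:df}). \qed

\section{Proof of Theorem \ref{t:bound}}

Repulsion forces all the points seen in a window to come from one cap (or from its opposite).
We shall bound the probability that some cap contributes density $\lambda$ by stopping a
suitable martingale.

Choose $\eps\to0$ so slowly that $||x_j|-1|\le\eps$, $|a|/\sqrt d\le\eps$, and
$|\<x_j,x_l\>|\le\eps$ for all but $o(n^2)$ pairs. Call a pair $j,l$ {\em far} if
$|\<x_j,x_l\>|\le\eps$, {\em near} if $|\<x_j,x_l\>|\ge0.9$, and {\em intermediate} otherwise.
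For large $n$, every index is near itself, and two indices that are near a third one are not
far. A set of indices is {\em far} if all its pairs of distinct elements are far.

Let $g$ and $Z$ be independent standard Gaussian vectors in $\RR^d$, and take $U=g/|g|$. Put
\[ \Psi_j(w)=\<x_j,w\>-a|w|/\sqrt d~. \]
The process $\zeta$ with points $n\Psi_j(g)$ is the dilate of $\xi_a$ by $|g|/\sqrt d$, so it
also tends to $\xi$. The function $\Psi_j$ is positively homogeneous, and
\begin{equation}\label{eq:mean}
 |\EE\Psi_j(w+\sigma Z)-\Psi_j(w)|\le|a|\sigma\qquad(w\in\RR^d,\ \sigma>0)~.
\end{equation}

\begin{lemma}\label{l:dens}
Let $V_j=\sigma^{-1}\big(\Psi_j(w+\sigma Z)-\EE\Psi_j(w+\sigma Z)\big)$, and let $n$ be large.
If $S$ is a far set, the density of $(V_j)_{j\in S}$ lies between
\[ (1-C\eps)\prod_{j\in S}\phi_{1-C\eps}(v_j)\quad\text{and}\quad
   (1+C\eps)\prod_{j\in S}\phi_{1+C\eps}(v_j)~. \]
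If $S$ is a pair that is not near, the density lies between $c\prod\phi_c(v_j)$ and
$C\prod\phi_C(v_j)$. The positive constants depend only on $k=\#S$.
\end{lemma}

\begin{proof}
We have $V_j=\<x_j,Z\>-\ell(Z)$, where $\ell$ is $\eps$-Lipschitz and has mean zero. Write
$Z=(Z',Z'')$, where $Z'$ is the component in the span of $\{x_j\}_{j\in S}$. Put
$\ell_0=\ell(0,Z'')$ and $\1=(1,\dots,1)$.

For fixed $Z''$, the map $Z'\mapsto V+\ell_0\1$ fixes the origin, and is a
$\sqrt k\,\eps$-Lipschitz perturbation of a linear isomorphism. It is therefore a bi-Lipschitz
bijection, with constant $D=1+O(\eps)$ in the first case and $D=O(1)$ in the second. Thus the
conditional density of $V$ lies between the two numbers
\[ D^{\mp k}(2\pi)^{-k/2}\exp\big(-D^{\pm2}|v+\ell_0\1|^2/2\big)~. \]
Next, $\big||v+\ell_0\1|^2-|v|^2\big|\le\eps|v|^2+2k\ell_0^2/\eps$. The function $\ell_0$ is
$\eps$-Lipschitz and $|\EE\ell_0|\le\sqrt k\,\eps$. Gaussian concentration gives
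$\EE\exp(\pm C\ell_0^2/\eps)=1+O(\eps)$, and it remains to average over $Z''$.
\end{proof}

Given weights $q_1,\dots,q_n\ge0$, put
\[ \Gamma=\max_j\sum_{l\text{ near }j}q_l~,\qquad
   J=\sum_{j,l\text{ intermediate}}q_jq_l~,\qquad
   \Phi=\sum_{S\text{ far}}\ \prod_{j\in S}\Big(-\frac{q_j}\lambda\Big)~. \]
The empty set contributes $1$ to $\Phi$.

\begin{lemma}\label{l:paint}
Suppose that $\sum q_j$ stays bounded and $J\to0$. Then every subsequence has a further
subsequence along which
\[ \sum_jq_j\to\mu_0+\sum_{i\ge1}\mu_i~,\qquad\Gamma\to\mu_1~,\qquad
   \Phi\to e^{-\mu_0/\lambda}\prod_{i\ge1}(1-\mu_i/\lambda)~, \]
for some $\mu_0\ge0$ and $\mu_1\ge\mu_2\ge\dots\ge0$.
\end{lemma}

\begin{proof}
We may assume that $\Gamma$ converges and that $\sum q_j\to\mu>0$; the case $\mu=0$ is trivial.
Sample indices $j_1,j_2,\dots$ independently, with probabilities proportional to $q_j$. Along a
subsequence, the relation `$j_r$ is near $j_s$' converges in law. Intermediate pairs have
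vanishing probability, so the limit is an exchangeable equivalence relation on $\NN$.

By Kingman's theorem \cite{K}, such a relation has the following form. There are random
frequencies $\pi_1\ge\pi_2\ge\dots\ge0$ with $\sum\pi_i\le1$. Given these, each integer
independently joins class $i$ with probability $\pi_i$, and is a singleton with the remaining
probability. In our case the restrictions of the relation to disjoint sets are independent.
Hence $\sum\pi_i^k$ has zero variance for every $k\ge2$, and the $\pi_i$ are deterministic.
Put $\mu_i=\mu\pi_i$ and $\mu_0=\mu-\sum_{i\ge1}\mu_i$.

The probability that $j_1,\dots,j_k$ are pairwise near tends to $\sum\pi_i^k$. Up to $o(1)$, it
lies between $(\Gamma/\mu)^k$ and $(\Gamma/\mu)^{k-1}$. Letting $k\to\infty$, we find that
$\Gamma\to\mu_1$.

The sum of $\prod_{j\in S}q_j$ over the far sets of size $k$ is equal to $(\sum q_j)^k/k!$
times the probability that $j_1,\dots,j_k$ are pairwise far. It therefore tends to the
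coefficient of $z^k$ in $e^{\mu_0z}\prod_{i\ge1}(1+\mu_iz)$. Dominated convergence gives the
limit of $\Phi$.
\end{proof}

\step1 {\em For every $R$, with probability tending to one, the indices with
$|n\Psi_j(g)|\le R$ are pairwise near.}
Let $E$ be the event that this fails. The vector $g'=g\cos(1/n)+Z\sin(1/n)$ is standard
Gaussian. Given $g\in E$, pick an offending pair $j,l$. By (\ref{eq:mean}) and
Lemma~\ref{l:dens}, the conditional density of $(n\Psi_j(g'),n\Psi_l(g'))$ is at least
$c_R>0$ on $[0,1]^2$. Thus, for $\delta\le1$,
\[ c_R\,\delta^2\limsup\PP(E)\le\limsup\PP\{\zeta([0,\delta])\ge2\}
   \le\PP\{\xi([0,\delta])\ge2\}~. \]
Since $\xi$ is repulsive, $\PP(E)\to0$.

\step2 Fix $L>0$, and let $g=B_1$, where $B$ is a Brownian motion in $\RR^d$ with filtration
$\mathcal F_t$. For $0\le t\le1$, define
\begin{gather*}
 X_S(t)=\EE\Big(\prod_{j\in S}\phi_L(n\Psi_j(g))\,\Big|\,\mathcal F_t\Big)~,\qquad
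 h_j(t)=\EE\big(n\Psi_j(g)\,|\,\mathcal F_t\big)~,\\
 s_t=\sqrt{n^2(1-t)+L^2}~,\qquad q_{j,\alpha}(t)=\phi_{\alpha s_t}(h_j(t))~,\qquad
 Q=\sum_jq_{j,2}~.
\end{gather*}
We use the weights $q_j=q_{j,1}$, which satisfy $\sum q_j\le2Q$. All these quantities are
continuous in $t$, and so are $\Gamma$, $J$ and $\Phi$. The $X_S$ are bounded martingales.

Rescale the bounds of Lemma \ref{l:dens} and convolve them with $\phi_L$. For far $S$, we find
that $X_S$ lies between the numbers $(1\mp C\eps)\prod_{j\in S}q_{j,1\mp C\eps}$. Since
$|\phi_\alpha-\phi_1|\le C|\alpha-1|\,\phi_2$ for $\alpha$ close to $1$,
\begin{equation}\label{eq:approx}
 \sum_{S\text{ far},\ \#S=k}\Big|X_S-\prod_{j\in S}q_j\Big|\le C_k\,\eps\,Q^k~.
\end{equation}
In the same way, for intermediate pairs,
\begin{equation}\label{eq:inter}
 c\,q_{j,c}\,q_{l,c}\le X_{\{j,l\}}\le C\,q_{j,C}\,q_{l,C}~.
\end{equation}

\step3 Let us show that, for $M\ge3$,
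\begin{equation}\label{eq:max}
 \PP\{\sup_tQ(t)\ge M\}\le C/M~,\qquad\text{and}\qquad
 \sup_tJ(t)\to0\ \text{ in probability}~.
\end{equation}
The process $Q$ is not a martingale, so we compare it with the martingale
$X=\sum_jX_{\{j\}}$ at an earlier time. Suppose that $Q(t)\ge M$. As $Q(t)\le n/s_t$, we have
$s_t\le n/3$. Hence $t'=t-8s_t^2/n^2$ is non-negative, and $s_{t'}=3s_t$. Given
$(B_r)_{r\ge t}$, we can write $B_{t'}=(t'/t)B_t+\sigma Z$, with $n\sigma\le3s_t$. By
homogeneity and (\ref{eq:mean}),
\[ |h_j(t')|\le|h_j(t)|+Cs_t\big(1+|\<x_j,Z\>|+|Z|/\sqrt d\big)~. \]
So, for each $j$, with conditional probability at least $3/4$ we have
$|h_j(t')|\le|h_j(t)|+C's_t$, and consequently $X_{\{j\}}(t')\ge c\,q_{j,2}(t)$. By Markov's
inequality, with conditional probability at least $1/2$ the indices for which this holds carry
at least half of $Q(t)$. In that case $X(t')\ge cM/2$.

Restrict $t$ to a finite set, and split according to the {\em last} $t$ in this set with
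$Q(t)\ge M$. The event that this time is equal to $t$ depends only on $(B_r)_{r\ge t}$. Hence
the probability that such a time exists is at most $2\,\PP\{\sup X\ge cM/2\}$. By Doob's
inequality this is at most $C/M$, because $X(0)=O(1)$. The first part of (\ref{eq:max}) follows
by continuity.

For the second part, use (\ref{eq:inter}) when $|h_j|,|h_l|\le Rs_t$, and use
$q_j\le2e^{-3R^2/8}q_{j,2}$ when $|h_j|>Rs_t$. This gives
\[ J\le C_R\sum_{j,l\text{ intermediate}}X_{\{j,l\}}+Ce^{-3R^2/8}Q^2~. \]
The sum is a non-negative martingale. At time $0$ it has $o(n^2)$ terms, each of which is
$O(n^{-2})$. Apply Doob's inequality, and then let $R\to\infty$.

\step4 Fix $M\ge3$ and $\delta>0$. Choose $k$ with
$\sum_{i>k}(2M/\lambda)^i/i!\le\delta$, and consider the martingale
\[ W=\sum_{S\text{ far},\ \#S\le k}(-1/\lambda)^{\#S}X_S~. \]
By (\ref{eq:approx}), $|W-\Phi|\le\delta+o(1)$ whenever $Q\le M$. Choose $\theta_n\to0$ so that
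$\PP\{\sup J\ge\theta_n\}\to0$. Let $\tau$ be the first time at which $\Gamma\ge\lambda$, or
$Q\ge M$, or $J\ge\theta_n$; if there is no such time, let $\tau=1$.

At time $0$ all the weights are equal to $(\phi(a)+o(1))/n$. Also $\Gamma(0)\to0$, since the
indices near a given one are pairwise not far, and there are only $o(n^2)$ such pairs. Thus
$\tau>0$ for large $n$, and $\Phi(0)\to e^{-\phi(a)/\lambda}$ by Lemma~\ref{l:paint}.

At time $\tau$ we have $\Gamma\le\lambda$, $Q\le M$ and $J\le\theta_n$. For any sequence of
weights with these properties, the limit of $\Phi$ in Lemma \ref{l:paint} lies in $[0,1]$, and
it is zero if $\Gamma=\lambda$. Therefore $\Phi(\tau)\le\1\{\Gamma(\tau)<\lambda\}+o(1)$, with
a deterministic error term. By optional stopping and (\ref{eq:max}),
\[\begin{split}
 e^{-\phi(a)/\lambda}&\le\PP\{\Gamma(\tau)<\lambda\}+2\delta+o(1)\\
 &\le\PP\{\Gamma(1)<\lambda\}+C/M+2\delta+o(1)~.
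\end{split}\]
Hence $\limsup\PP\{\Gamma(1)\ge\lambda\}\le1-e^{-\phi(a)/\lambda}$.

\step5 We have $q_j(1)=\phi_L(n\Psi_j(g))$. By Step 1,
$\Gamma(1)\ge\int_{(-R,R)}\phi_L\,d\zeta$ with probability tending to one. This integral is a
lower semicontinuous function of $\zeta$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
\[ \PP\Big\{\int\phi_L\,d\xi>\lambda\Big\}\le1-e^{-\phi(a)/\lambda}
   \qquad\text{for every }L~. \]
The density $\phi_L$ is a mixture of uniform densities on symmetric intervals. So if
$\liminf\xi([-L,L])/2L>\lambda$, then $\int\phi_L\,d\xi>\lambda$ for all large $L$. By Fatou's
lemma, this has probability at most $1-e^{-\phi(a)/\lambda}$. Apply the last bound to
$\lambda'<\lambda$, and let $\lambda'\to\lambda$. \qed

\section{Proof of Theorem \ref{t:sphere}}

Choose a periodic $\omega$ such that $\tilde\omega$, and hence also its mirror image, is close
in law to $\eta$. It suffices to find finitely many arcs on a sphere such that, with
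probability close to one, $\<\gamma_i(t),g\>=a$ has a single solution, which is interior and
has slope close to $\pm1$.

Indeed, Lemma \ref{l:load} with $b=b_n$ then gives $O(b_n)=o(n)$ unit vectors with nearly the
required local statistics. Distribute the remaining points evenly among $k$ new orthonormal
vectors. They enter a bounded window with probability $O(k/b_n)$, and they ensure
(\ref{eq:df}) as $k\to\infty$.

\step1 We first select one crossing from a system of great circles. Work in $\RR^{m+1}$, with
basis $e_0,\dots,e_m$. For $1\le i\le K\le m/2$, let
\[ c=c_i(\theta)=e_{2i-1}\cos\theta+e_{2i}\sin\theta~,\qquad c'=dc/d\theta~. \]
Identify $c^\perp$ with $\RR^m$ using the basis formed by $c'$ and the $e_l$, $l\ne2i-1,2i$.
Let $D_i$ be the set of hyperplanes in this space that meet the segment $[0,c']$ and whose
normal $\pm u$ satisfies
\[ \<u,c'\>\,u_0>0~,\qquad m(u_{2j-1}^2+u_{2j}^2)<a^2\quad\text{for all }1\le j<i~. \]
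On each circle take $2\pi/\rho$ equally spaced {\em centres} $c$, and put
\[ H_c=\{y\in c^\perp\,|\,\<c+\rho y,g\>=a\}~. \]

Let $\rho\to0$, then $m\to\infty$, and then $K\to\infty$. We claim that, with probability
tending to one, there is exactly one pair $(i,c)$ with $H_c\in D_i$. Indeed, the following
statements hold with probability tending to one. If $g_{2i-1}^2+g_{2i}^2>a^2$, then exactly two
of the segments $[c,c+\rho c']$ of the $i$-th circle cross the level $a$, and the signs of
$\<c',g\>$ at these two are opposite. Otherwise no such segment crosses it. The last condition
in the definition of $D_i$ selects the first circle that crosses the level, and the sign
condition selects one of its two crossings.

\step2 Fix $\delta>0$. For each $i$ there is a finite family of segments
$y+[0,r]\,e/\sqrt m$, $|e|=1$, in the ball $\{|y|<3\}$, with the following property. Apart from
a set of measure $\delta$ with respect to $du\,dt$, a hyperplane outside $D_i$ meets no
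segment, whereas a hyperplane in $D_i$ meets exactly one, and for that one
$|\<e,u\>|\ge1-1/m$.

To see this, let $P$ be the normalised measure $du\,dt$ on the hyperplanes that meet the ball.
Take $f\in\CC$ supported in $\{|y|\le2\}$ and positive on $\{|y|\le1\}$. Choose finitely many
unit vectors $e$ such that the sets $\{|\<e,u\>|\ge1-1/m\}$ cover the sphere. Apply
Lemma~\ref{l:cover} to the triples
\[ f/M~,\qquad e/\sqrt m~,\qquad D_i\cap\{|\<e,u\>|\ge1-1/m\}~, \]
each repeated $M^2$ times. As $M\to\infty$, the largest of the means in (\ref{eq:cover}) tends
to zero. Their sum tends to infinity on $D_i$, and vanishes off $D_i$.

\step3 For each centre $c$ on the $i$-th circle, map the $i$-th family to the sphere by
$y\mapsto(c+\rho y)/|c+\rho y|$. Parametrise the resulting arcs so that $\rho y$ moves with
velocity $e/\sqrt m$. Let $g^\perp$ be the projection of $g$ onto $c^\perp$, and let
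$s=(a-\<c,g\>)/\rho$, so that $H_c=\{\<y,g^\perp\>=s\}$.

The variable $s$ is independent of $g^\perp$, and its density is at most $\rho$. Summing over
the centres, we see that the probability that some $H_c$ belongs to the exceptional set of
Step 2 is at most $C_mK\delta$. This is small if $\delta$ is chosen after $K$ and $m$, and
before $\rho$.

The crossings of an arc with the level $a$ are the solutions of
\[ \<y,g^\perp\>=s+a\big(\sqrt{1+\rho^2|y|^2}-1\big)/\rho~. \]
The last term is $O(\rho)$ in $C^1$. Suppose that $s$ is not within $C\rho$ of the value of
$\<y,g^\perp\>$ at either endpoint of a segment. Then the corresponding arc has one interior
transversal crossing if the segment meets $H_c$, and has none otherwise. This supposition
holds for all the arcs with probability $1-O(\rho)$. Thus, with probability close to one, there
is a single crossing. Its slope tends to $\<e,g^\perp\>/\sqrt m$ as $\rho\to0$. This is close
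to $\pm1$, since $|\<e,u\>|\ge1-1/m$ and $|g^\perp|/\sqrt m\to1$. \qed

\section{Some remarks}

\rem The question on the possible limits is Remark 7 in \cite{BSS}. Remark 2 there gives a
non-Poisson example with repeated points, and Remark 3 suggests allowing points near the sphere
when $a\ne0$. Our assumptions (\ref{eq:df}) are those of Diaconis and Freedman \cite{DF}, except
that they permit $o(n)$ points of exceptional length.

\rem For the energy levels of disordered systems, Poisson local statistics were conjectured by
Bauke and Mertens \cite{BM}, and proved for many models by Borgs, Chayes, Mertens and Nair
\cite{BCMN} and by Bovier and Kurkova \cite{BK1}. The closest predecessor of
Theorem~\ref{t:mixed} that we know is \cite{BK2}. There, specific mixed Poisson limits, with
intensities built from Poisson cascades, are found for the generalised random energy model at
levels of order $\sqrt{\log n}$. In Theorem~\ref{t:mixed} the level is fixed, and every law
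allowed by the first moment occurs. For example, the intensity can be exactly $2\phi(a)$ for
half of the directions, and zero for the rest.

\rem Lemma \ref{l:main} is inspired by the sets with prescribed projections of Davies \cite{D}
and Falconer \cite{F}; see \cite{CF} for recent non-linear versions. Its case
$T\in\{0,\infty\}$ is an analogue of these results for densities, and the repeated replacement
of mass by short segments is a random form of their Venetian blinds. Finite values of $T$ are
what allow us to raise the projected density above its initial value. The link between
projections of random Cantor sets and critical branching appears in the work of Peres and
Solomyak \cite{PS}. The approximation (\ref{eq:wedge}) is in the spirit of A.~B.~Aleksandrov's
approximation by singular kernels in $L^p$, $p<1$.

\rem The constant $1-1/e$ is the proportion covered by many small independent sets of total
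measure one. Hoehner and Kur \cite{HK} proved that it is asymptotically optimal for antipodal
families of $N$ congruent caps, where $N\to\infty$ and $\log N=o(\sqrt d)$.
Theorem~\ref{t:bound} concerns thin slabs. It assumes no relation between $n$ and $d$, and even
the second moment of $\xi_a(I)$ may tend to infinity. The idea behind the martingale $W$, that
products of functions oscillating in independent directions behave like linear functions, is
familiar from compensated compactness; compare M\"uller \cite{M}.

\rem For $a\ne0$, the points in Theorems \ref{t:mixed} and \ref{t:any} have length $1+o(1)$, and
both constructions use displacements in the radial direction. We do not know whether these
theorems remain true for unit vectors at $a\ne0$. In Theorem~\ref{t:sphere} only $o(n)$ of the
points contribute to the limit, and the rest serve to ensure (\ref{eq:df}). What is the largest
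probability with which unit vectors satisfying (\ref{eq:df}) can produce the sine process of
intensity $\phi(a)$ at magnification $n$? By Theorem~\ref{t:bound}, it is at most $1-1/e$.

\end{document}
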